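\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsfonts,amsmath}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\meas}{meas}

\title{Exponential Lower Bounds for the Dominant Pole Spectrum Eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Dominant Pole Spectrum Eigensolver (DPSE) and its diagonal variant (DDPSE) update $p$ shifts at a time and converge quadratically near $p$ distinct simple poles. We show that, in exact arithmetic, exponentially many steps can pass before any shift comes within $n^{-C}$ of a pole. Here $n$ is the order of the system and $C$ is an absolute constant. Our systems are stable and symmetric, with eigenvalue gaps and residues at least $n^{-C}$. DPSE can need $2^{n/p-O(\log^2 n)}$ steps from every choice of distinct complex shifts outside a disc of radius $1/n$ that contains the spectrum. DDPSE can need $2^{(n-p-1)/(2p^2)}$ steps from every start in a polydisc of radius $n^{-C}$. For $p=1$ the base $2$ is optimal: on every normalized symmetric system, a uniformly random real shift reaches a residual below $\eps$ in at most $2^n(n/\eps)^C$ steps on average.
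\end{abstract}

\section{Introduction}

The small-signal behavior of a power system is governed by the eigenvalues of its state matrix $A\in\R^{n\times n}$. Those that matter most for an input vector $b$ and an output vector $c$ are the dominant poles of
$$h(s)=c^T(A-sI)^{-1}b.$$
Linear systems with $A-sI$ can be solved through the sparse Jacobian of the model. Several eigensolvers are built from such solves, and their cost is proportional to the number of times the shifts are updated.

The Dominant Pole Algorithm (DPA) \cite{mlp} is Newton's method for $1/h$. The Dominant Pole Spectrum Eigensolver (DPSE) \cite{ma} replaces $p$ shifts by the eigenvalues of a $p\times p$ projection of $A$. Bezerra proved that DPSE has local quadratic convergence \cite{b08,b16}. In \cite{b16} he also introduced DDPSE, which takes the diagonal of the projection instead, and proved the same for it. Rommes and Sleijpen \cite{rs} described convergence neighborhoods of DPA, and Mengi \cite{me} proved local quadratic convergence of a subspace method for dominant poles. All these results are local, and we are not aware of earlier bounds on how long DPSE or DDPSE may run before the quadratic phase begins.

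No such bound holds for all systems. If $1/h=s^3-2s+2$, then DPA has the classical attracting cycle $0\mapsto1\mapsto0$; see \cite{rss}, where attracting cycles are also found for the Weierstrass root finder. The natural place to look for a bound is the symmetric case $A=A^T$, $c=b$. There the eigenvalues are perfectly conditioned, and a DPSE step with real shifts is a Rayleigh--Ritz projection. One might hope that the number of steps is polynomial in $n$ and in the reciprocals of the smallest gap, the smallest residue and the tolerance, at least on average over the initial shifts.

We show that this is false, in exact arithmetic, for both methods and every fixed $p$. In our examples these three reciprocals are polynomial in $n$. In \S 2 we construct symmetric systems on which DPSE needs $2^{n/p-O(\log^2n)}$ steps to find its first pole, from all distinct shifts outside a small disc that contains the spectrum. In \S 3 we obtain $2^{(n-p-1)/(2p^2)}$ steps for DDPSE, from a polydisc of inverse polynomial radius. In \S 4 we prove an upper bound for symmetric systems with one random real shift. It shows that the worst expected number of steps of DPA on these systems is $2^{n+O(\log^2n)}$ at tolerance $n^{-C}$, for every large enough constant $C$.

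The delay comes from a chain of critical points of the iteration that ends at a zero of $h$. Each critical point doubles the number of digits that the orbit shares with the chain. The zero is a fixed point, and near it the orbit loses only $O(\log n)$ digits per step. The main task is to fit a long chain into a system with polynomial gaps and residues. The closest result in spirit that we know is that gradient descent can take exponential time to pass a sequence of saddle points \cite{du}. That construction uses a freely designed function of many variables, whereas here the iteration is determined by $n$ poles and their residues.

\section{DPSE}

Throughout, $C$ denotes an absolute constant that may change from line to line. For vectors, $|\cdot|$ is the maximum norm, and $\|\cdot\|$ is the Euclidean or spectral norm.

\begin{defn}
A symmetric system of order $n$ is a pair $(A,b)$, with $A=A^T\in\R^{n\times n}$ and $c=b\in\R^n$, such that
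$$h(s)=b^T(A-sI)^{-1}b=\sum_{j=1}^n\frac{R_j}{\lambda_j-s}$$
has $n$ distinct poles with residues $R_j>0$. It is stable if all $\lambda_j<0$, and normalized if $\|A\|\le1$ and $\|b\|=1$. It is $\eta$-separated if it is normalized and all the $R_j$ and all the gaps $|\lambda_i-\lambda_j|$, $i\neq j$, are at least $\eta$.
\end{defn}

Let $S=(s_1,\dots,s_p)$ have distinct complex entries outside the spectrum $\lambda(A)$. Let $X(S)$ have the columns $(A-s_iI)^{-1}b$, and put
$$F(S)=\left(X(S)^TX(S)\right)^{-1}X(S)^TAX(S).$$

\begin{defn}[DPSE and DDPSE]
DPSE iterates the map $G$, where $G(S)$ lists the eigenvalues of $F(S)$ by increasing real part. DDPSE iterates the map $H$, where $H(S)$ is the diagonal of $F(S)$. For $p=1$ both maps equal the DPA map $N(s)=s+h(s)/h'(s)$.
\end{defn}

Scaling the columns of $X(S)$ changes $F(S)$ by a diagonal similarity, so it changes neither $G$ nor $H$. In \cite{b16} the $i$th column is divided by $h(s_i)$, and $h$ is assumed to have no zeros. The local theorems there need this only near the poles, where it is automatic. A symmetric system has $n-1$ real zeros, so we leave the columns unscaled.

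Both methods are unaffected by scaling $b$, and they commute with a translation or positive scaling applied to both $A$ and the shifts. The stopping test of \cite{b16} asks that a residual $\|(A-sI)x\|/\|x\|$ be small, where $s$ is a new shift. For symmetric $A$ this residual is at least the distance from $s$ to $\lambda(A)$. It therefore suffices to keep the shifts away from the spectrum.

We begin with local estimates. Let $G(\infty)$ list the Ritz values of $A$ on the span of $b,Ab,\dots,A^{p-1}b$.

\begin{lem}\label{local}
Let $(A,b)$ be a symmetric system with $\|A\|\le1$. Let $0<\eta\le1$, $r=\eta^2/(160p)$ and $K=2/r^2$. Suppose that the entries of $S^*\in\R^p$ are at distance at least $\eta$ from each other and from $\lambda(A)$, and that either
\begin{itemize}
\item[(a)] $\Psi=G$ and the entries of $G(S^*)$ are at least $\eta$ apart, or
\item[(b)] $\Psi=H$ and the columns of $X(S^*)$ are orthogonal.
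\end{itemize}
Then $\Psi$ is holomorphic for $e=|S-S^*|\le1/K$, and there
$$|\Psi(S)-\Psi(S^*)|\le Ke,\qquad |\Psi(S)-\Psi(S^*)-\Psi'(S^*)(S-S^*)|\le Ke^2.$$
Also, if the entries of $G(\infty)$ are at least $\eta$ apart, then $|G(S)-G(\infty)|\le K^{-2}$ whenever the $s_i$ are distinct and all $|s_i|\ge K^3$.
\end{lem}

\begin{proof}
Let $V$ be real with orthonormal columns, and let $\|X-V\|\le\delta\le1/10$. Then $X^TX$ and $X^TAX$ are within $3\delta$ of $I$ and $V^TAV$, so
\begin{equation}\label{pert}
\|(X^TX)^{-1}X^TAX-V^TAV\|\le10\delta .
\end{equation}
For $e\le r$, the matrices $E_i=(A-s_i^*I)(A-s_iI)^{-1}$ satisfy $\|E_i-I\|\le2e/\eta$. With $\omega(z)=\prod_i(z-s_i)$, the range of $X(S)$ is
\begin{equation}\label{range}
\{q(A)\omega(A)^{-1}b:\ \deg q<p\}.
\end{equation}
In case (a), let $V$ be an orthonormal basis of the range of $X(S^*)$. Then $X=E_1\cdots E_pV$ is a basis of (\ref{range}). In case (b), let $V$ consist of the normalized columns $v_i$ of $X(S^*)$. Then the matrix $X$ with columns $E_iv_i$ is a column scaling of $X(S)$.

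In both cases $\|X-V\|\le4pe/\eta$, so the left side of (\ref{pert}) is at most $\eta/4$. In case (a), the Bauer--Fike theorem and continuity give exactly one eigenvalue of $F(S)$ within $\eta/4$ of each entry of $G(S^*)$. So in both cases $\Psi-\Psi(S^*)$ is holomorphic and bounded by $1$ for $e\le r$. The Schwarz lemma, applied on complex lines through $S^*$, bounds this function and its linear part by $e/r$. Applied again, it bounds their difference by $2e^2/r^2$.

For the last claim, let $V$ be an orthonormal basis of the span of $b,\dots,A^{p-1}b$ and take $X=\prod_i(I-A/s_i)^{-1}V$. Then $\|X-V\|\le4p/K^3$, and we argue as in case (a).
\end{proof}

Our examples are rank-one modifications of diagonal matrices, whose eigenvalues are given by the secular equation \cite{go}. Take distinct real \emph{nodes} $y_1,\dots,y_n$ with \emph{masses} $m_\nu>0$, and put
\begin{equation}\label{rankone}
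b=(\sqrt{m_1},\dots,\sqrt{m_n})^T,\quad A=\diag(y)+bb^T,\quad \Phi(s)=\sum_\nu\frac{m_\nu}{s-y_\nu}.
\end{equation}
As in Stieltjes' electrostatic model \cite[\S 6.7]{sz}, we call $\Phi(s)$ the \emph{field} at $s$. The field at a node is $\gamma_\nu=\sum_{\mu\ne\nu}m_\mu/(y_\nu-y_\mu)$. Let $M=\sum m_\nu$.

\begin{lem}\label{nodes}
The pair (\ref{rankone}) is a symmetric system. The zeros of $h$ are those of $\Phi$, they are fixed by $N$, and
$$N(y_\nu)=y_\nu+m_\nu,\qquad N'(y_\nu)=2\gamma_\nu,\qquad N(\infty)=M+\frac1M\sum_\nu m_\nu y_\nu .$$
Suppose that $B\ge\max(n,3)$, that $|y_\nu|\le B$ and $1/B\le m_\nu\le B$, and that the nodes are at least $1/B$ apart. Then $\|A\|\le B^3$, $R_j/M\ge B^{-14}$, and the eigenvalues, the nodes and the zeros of $\Phi$ are all at least $B^{-12}$ apart.
\end{lem}

\begin{proof}
The Sherman--Morrison formula gives $h=\Phi/(\Phi-1)$. The poles are the $n$ solutions of $\Phi=1$, which interlace the nodes, and $R_j=1/|\Phi'(\lambda_j)|$. Substituting $\Phi=m_\nu/(s-y_\nu)+\gamma_\nu+O(s-y_\nu)$ in $N(s)=s+\Phi(1-\Phi)/\Phi'$ gives the first two formulas. The third is $N(\infty)=b^TAb/b^Tb$.

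Let $\Phi(s)\in\{0,1\}$, and let $y_\nu$ be the node nearest to $s$. The other nodes are at distance at least $1/(2B)$ from $s$. Hence $m_\nu/|s-y_\nu|\le1+2nB^2\le B^4$, and $|s-y_\nu|\ge B^{-5}$. This gives $R_j\ge B^{-12}$, while $M\le B^2$. Two eigenvalues, or two zeros, have a node between them. For an eigenvalue $\lambda$ and a zero $\zeta$,
$$1=|\Phi(\lambda)-\Phi(\zeta)|\le|\lambda-\zeta|\sum_\nu\frac{m_\nu}{|\lambda-y_\nu||\zeta-y_\nu|}\le B^{12}|\lambda-\zeta| .\qedhere$$
\end{proof}

So we obtain a chain of critical points if each mass equals the distance to the next node and the field at each node vanishes. Unit masses at all the integers have both properties. The next lemma makes this configuration finite and gives the chain a beginning and an end, while spending only $O(\log^2\ell)$ of its $\ell$ nodes outside the chain.

\begin{lem}\label{chain}
For every large $\ell$ there is a system (\ref{rankone}) of order $\ell$ that satisfies the bounds of Lemma~\ref{nodes} with $B=\ell^C$ and has the following property. For some $k\ge\ell-C\log^2\ell$, there are nodes $x_1,\dots,x_k$ and a zero $x_{k+1}$ of $\Phi$ such that
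$$N(\infty)=x_1,\qquad N(x_j)=x_{j+1},\quad N'(x_j)=0\quad(1\le j\le k).$$
\end{lem}

\begin{proof}
Put $d=\lceil7\log_2\ell\rceil$ and $k=\ell-4-2d(d+1)$. Let $u\in\R^k$ with $\|u\|\le\ell^{-3}$, and set $u_i=0$ for all other $i\in\Z$. Place the mass $x_{i+1}-x_i$ at $x_i=i+u_i$, for every $i\in\Z$. Infinite sums below are taken symmetrically.

\emph{Step 1: the infinite configuration.} With $\alpha=u_{i+1}-u_i$, $v=u_j-u_i$ and $q=j-i\neq0$, the contribution of $x_i$ to the field at $x_j$ is
$$\frac{1+\alpha}{q+v}=\frac1q+\frac\alpha q-\frac v{q^2}+\frac{v(v-\alpha q)}{q^2(q+v)}.$$
The terms $1/q$ cancel, and the last term is $O(\|u\|^2/q^2)$. So for $1\le j\le k$ the field at $x_j$ is $(\mathcal Lu)_j+O(\ell^{-6})$, where
$$(\mathcal Lu)_j=\sum_{i\in\Z,\ i\ne j}\left(\frac{u_{i+1}-u_i}{j-i}-\frac{u_j-u_i}{(j-i)^2}\right).$$
This is a $k\times k$ section of a real convolution operator. For $0<\theta\le\pi$ we have $2\sum_{q\ge1}q^{-1}\sin q\theta=\pi-\theta$ and $2\sum_{q\ge1}q^{-2}(1-\cos q\theta)=\pi\theta-\theta^2/2$. Hence its symbol is
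$$-\mathrm i(\pi-\theta)(e^{\mathrm i\theta}-1)-\pi\theta+\theta^2/2,$$
with real part
$$(\pi-\theta)\sin\theta-\pi\theta+\theta^2/2\le-\theta^2/2\le-\tfrac12|e^{\mathrm i\theta}-1|^2 .$$
By Parseval's identity, and since $u_0=0$,
$$-u^T\mathcal Lu\ge\frac12\sum_i(u_{i+1}-u_i)^2\ge\frac{\|u\|^2}{2k^2}.$$
Thus $\|\mathcal L^{-1}\|\le2\ell^2$.

We now make three changes. Each depends continuously on $u$ and alters the field at $x_1,\dots,x_k$ by $O(\ell^{-6})$.

\emph{Step 2: the tails.} These are the unit masses at $-r$ and $k+1+r$, for $r\ge1$. Delete those with $r\ge2^d$. The pair with index $r$ contributes at most $\ell/r^2$ in modulus to the field on $[0,k+1]$, so the error is $O(\ell2^{-d})$.

Divide what is left of each tail into the blocks $2^l\le r<2^{l+1}$, $0\le l<d$. By Carath\'eodory's theorem, we can replace each block by masses on at most $d+1$ of its integers without changing its moments of degrees $0,\dots,d$. For $s\in[0,k+1]$, expand $1/(s-y)$ in powers of $y$ about the midpoint of the block. The ratio of this geometric series is at most $1/3$ in modulus, so the remainder after degree $d$ is at most $3^{-d-1}2^{-l}$. The block has mass $2^l$, so its field changes by at most $3^{-d}$.

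Add unused integers of the blocks, with mass zero, until the tails have exactly $2d(d+1)$ nodes. Then increase each of their masses by $\ell^{-7}$.

\emph{Step 3: the beginning.} Let $\Sigma$ be the first moment of the present configuration, and let $M-1$ be its mass. Add a unit mass at $-L$, where $L=\Sigma+M(M-x_1)$. By Lemma~\ref{nodes}, $N(\infty)=x_1$. Since $M\ge2^{d+1}+k+1$ and $\Sigma\ge-2^dM$, we have $2^{2d}\le L\le\ell^C$. So the new field is at most $2^{-2d}$ on $[0,k+1]$.

\emph{Step 4: the end.} Let $\gamma$ be the field at the node $x_{k+1}=k+1$, which has unit mass. Each block contributes $O(1)$, so $\gamma=O(\ell)$. Define $1/\tau_\pm=\ell^3\pm\gamma/2$. Replace this node by the two nodes $k+1\pm\tau_\pm$, with masses $\tau_\mp/(\tau_++\tau_-)$. Their field at $k+1$ is $1/\tau_--1/\tau_+=-\gamma$, so now $\Phi(x_{k+1})=0$. The replacement preserves the mass and the first moment. Hence it preserves $N(\infty)$ and changes the field at $x_1,\dots,x_k$ by $O(\ell^{-6})$.

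\emph{Step 5: equilibrium.} We now have $(k+1)+2d(d+1)+1+2=\ell$ nodes, and they satisfy the bounds of Lemma~\ref{nodes} with $B=\ell^C$. Let $\Gamma(u)$ be the vector of fields at $x_1,\dots,x_k$. It is continuous in $u$, and $\|\Gamma(u)-\mathcal Lu\|\le C\ell^{-11/2}$. Therefore
$$\|u-\mathcal L^{-1}\Gamma(u)\|\le C\ell^{-7/2}\le\ell^{-3}$$
for large $\ell$. By Brouwer's theorem, $u\mapsto u-\mathcal L^{-1}\Gamma(u)$ has a fixed point in the ball $\|u\|\le\ell^{-3}$. There $\Gamma(u)=0$, and Lemma~\ref{nodes} completes the proof.
\end{proof}

We pass from one shift to $p$ shifts by a polynomial change of variable, a device familiar for orthogonal polynomials \cite{gv}.

\begin{prop}[DPSE can need exponentially many steps]\label{dpse}
There is an absolute constant $C$ such that, for all integers $p\ge1$ and $\ell\ge C$, some stable $n^{-C}$-separated symmetric system of order $n=p\ell$ has the following property. Its spectrum lies in the disc $|s+\frac12|<\frac1n$. From any $p$ distinct complex shifts outside this disc, the first $2^{\ell-C\log^2\ell}$ iterates of DPSE are defined, and all their entries are at distance at least $n^{-C}$ from $\lambda(A)$.
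\end{prop}

\begin{proof}
Take the system of Lemma~\ref{chain}, with poles $\lambda_j$, residues $R_j$ and DPA map $N$. Scale it by $\ell^{-C}$, so that all the $\lambda_j$ and $x_t$ lie in $[-\frac12,\frac12]$. The identity $\sum_jR_j(\lambda_j-N(x))/(\lambda_j-x)^2=0$ and its derivative give
\begin{equation}\label{moments}
\sum_jR_j\frac{\lambda_j-x_{t+1}}{(\lambda_j-x_t)^2}=\sum_jR_j\frac{\lambda_j-x_{t+1}}{(\lambda_j-x_t)^3}=0\qquad(1\le t\le k).
\end{equation}

Let $T_p$ be the Chebyshev polynomial. For $|x|\le\frac12$, let $S(x)$ list the $p$ solutions of $T_p(z)=x$ in increasing order. They lie in $(-1,1)$. Let $A$ be the diagonal matrix whose eigenvalues are the entries of $S(\lambda_1),\dots,S(\lambda_\ell)$. Choose $b$ so that each entry of $S(\lambda_j)$ has residue $R_j$. We have $|T_p'|\le p^2$ on $[-1,1]$, and $|T_p|$ attains the value $1$ between consecutive entries of $S(x)$. So the eigenvalues of $A$ and the entries of the vectors $S_t^*=S(x_t)$ are all at least $\eta=n^{-C}$ apart. We claim that
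\begin{equation}\label{lift}
\begin{gathered}
G(\infty)=S_1^*,\qquad G(S_{k+1}^*)=S_{k+1}^*,\\
G(S_t^*)=S_{t+1}^*,\quad G'(S_t^*)=0\quad(1\le t\le k).
\end{gathered}
\end{equation}

Write $\langle\phi\rangle=b^T\phi(A)b$. For real $S$, the space (\ref{range}) is a Krylov space. So $Q(z)=\det(zI-F(S))$ is the unique monic polynomial of degree $p$ with
\begin{equation}\label{orth}
\langle Qq/\omega^2\rangle=0\qquad(\deg q<p).
\end{equation}
For a polynomial $q$, let $\tilde q(\lambda)$ be the sum of $q$ over the entries of $S(\lambda)$. By Newton's identities, $\tilde q$ is constant if $\deg q<p$. Division by $T_p$ then shows that $\tilde q$ is affine if $\deg q<2p$.

At $S_t^*$, the polynomial $\omega$ is a constant multiple of $T_p-x_t$. By the first sum in (\ref{moments}), $T_p-x_{t+1}$ satisfies (\ref{orth}), so $G(S_t^*)=S_{t+1}^*$. The same argument applies at $S_{k+1}^*$, because $N(x_{k+1})=x_{k+1}$. It applies at $\infty$ with $\omega=1$, because $\sum R_j(\lambda_j-x_1)=0$.

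Differentiating (\ref{orth}) at $S_t^*$, $t\le k$, in any real direction gives
$$\langle\dot Qq/\omega^2\rangle=2\langle Qq\dot\omega/\omega^3\rangle .$$
Since $\deg(q\dot\omega)<2p$, the right side is a linear combination of the two sums in (\ref{moments}), and it vanishes. Taking $q=\dot Q$ gives $\dot Q=0$. The roots of $Q$ are simple, so (\ref{lift}) follows.

Let $K\le n^C$ be given by Lemma~\ref{local}. Start DPSE at distinct shifts of modulus at least $K^3$. Let $S_t$ be the $t$th iterate and put $e_t=|S_t-S^*_{\min(t,k+1)}|$. Then $e_1\le K^{-2}$, and $e_{t+1}\le Ke_t^2$ for $t\le k$. Hence
$$Ke_{k+1}\le(Ke_1)^{2^k}\le K^{-2^k}.$$
After that, $e_{t+1}\le Ke_t$ as long as $e_t\le1/K$. So $e_t\le1/K\le\eta/2$ for $1\le t\le k+1+2^k$, and these iterates stay at distance at least $\eta/2$ from the spectrum. Finally, normalize $b$ and replace $A$ by $-\frac12I+A/(nK^3)$.
\end{proof}

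\begin{rem}
Proposition~\ref{dpse} covers all distinct shifts on the imaginary axis, and also the shifts $j(-1/20+\mathrm i/2)$ used in \cite{b16}. Knowing the spectral interval does not remove the delay on average. Before the last scaling, every start within $K^{-2}$ of $S_1^*$ is slow. So uniformly random shifts in $[\lambda_{\min},\lambda_{\max}]$ need at least $n^{-Cp}\,2^{\ell-C\log^2\ell}$ steps in expectation.
\end{rem}

\section{DDPSE}

The change of variable above does not carry over to $H$. We use instead a chain along which the derivative of $H$ is nilpotent.

\begin{lem}\label{jac}
In the system (\ref{rankone}), let $S=(y_1,\dots,y_p)$ consist of nodes. Then the columns of $X(S)$ are orthogonal, $H_i(S)=y_i+m_i$, and
$$\frac{\partial H_i}{\partial s_i}=2\gamma_i-\sum_{l\le p,\ l\ne i}\frac{m_l}{y_i-y_l},\qquad
\frac{\partial H_i}{\partial s_l}=\frac{m_i}{y_i-y_l}\quad(l\ne i).$$
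\end{lem}

\begin{proof}
Near $S$, the $i$th column of $X$ may be scaled to
$$\frac{y_i-s_i}{b_i}\,(\diag(y)-s_iI)^{-1}b .$$
At $s_i=y_i$ this is the $i$th coordinate vector. So $F(S)$ is a principal submatrix of $A$, and $H_i=A_{ii}=y_i+m_i$. In the direction $\dot S$ we have $\dot X_{ii}=0$ and $\dot X_{\mu i}=\dot s_ib_\mu/(b_i(y_i-y_\mu))$ for $\mu\ne i$. Differentiating $F=(X^TX)^{-1}X^TAX$ gives
$$\dot F_{ii}=2\sum_{\mu\ne i}\dot X_{\mu i}A_{\mu i}-\sum_{l\le p,\ l\ne i}(\dot X_{li}+\dot X_{il})A_{li}.$$
Now substitute $A_{\mu i}=b_\mu b_i$.
\end{proof}

Suppose that these $p$ nodes have unit masses and that $\gamma_i=\sum_{l\le p,\,l\ne i}1/(y_i-y_l)$. Then $H'(S)$ is the matrix
\begin{equation}\label{cal}
Z_{ii}=\sum_{l\le p,\ l\ne i}\frac1{y_i-y_l},\qquad Z_{il}=\frac1{y_i-y_l}.
\end{equation}
This is Calogero's differentiation matrix \cite{ca}. By Lagrange interpolation, it maps the vector $(q(y_i)/\omega'(y_i))_i$ to $(q'(y_i)/\omega'(y_i))_i$ whenever $\deg q<p$. Therefore $Z^p=0$.

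\begin{prop}[DDPSE can need exponentially many steps]\label{ddpse}
There is an absolute constant $C$ such that, for all integers $p,k\ge1$, some stable $n^{-C}$-separated symmetric system of order $n=2p^2k+p+1$ has the following property. There is a vector $S_0^*\in[-\frac34,-\frac14]^p$ such that, from every complex $S_0$ with $|S_0-S_0^*|\le n^{-C}$, the first $2^k$ iterates of DDPSE are defined, and all their entries are at distance at least $n^{-C}$ from $\lambda(A)$.
\end{prop}

\begin{proof}
Put $W=4pk$ and
$$S_t^*=(W+t,\,2W+t,\,\dots,\,pW+t),\qquad 0\le t\le pk.$$
Call the $P=p(pk+1)$ entries of these vectors \emph{sites}. They are distinct integers in $(0,L]$, where $L=(p+1)W$. Put a unit mass at each site with $t<pk$. We want the field at $iW+t$ to be $\sum_{l\le p,\,l\ne i}1/((i-l)W)$ if $t<pk$, and zero if $t=pk$. The field of the unit masses differs from these values by at most $P$.

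Add the mass $4PL$ at $2L$. Its field at each site lies in $[-4P,-2P]$. So the field $g_y$ still to be supplied at the site $y$ lies in $[P,5P]$. Let $\tau=1/(40P)$ and add a mass $\tau\alpha_y$ at $y-\tau$ for each site $y$, where
$$\alpha_y+\sum_{y'\ne y}\frac{\tau\,\alpha_{y'}}{y-y'+\tau}=g_y .$$
The off-diagonal part of this linear system has absolute row sums at most $2P\tau=1/20$. So it has a solution with $|\alpha_y-g_y|\le5P/19$, and $P/2\le\alpha_y\le6P$. We now have $p^2k+1+P=n$ nodes with positive masses, and Lemma~\ref{nodes} applies with $B=n^C$.

By Lemma~\ref{jac}, $H(S_t^*)=S_{t+1}^*$ and $H'(S_t^*)=Z$ for $t<pk$. The matrix $Z$ in (\ref{cal}) does not depend on $t$, and its absolute row sums are at most $2p/W\le1/2$.

The entries of $S_{pk}^*$ are zeros of $h$, so $X^Tb=0$ there. Since $AX=X\diag(S)+b(1,\dots,1)$, it follows that $H(S_{pk}^*)=S_{pk}^*$. The columns of $X(S_{pk}^*)$ are orthogonal, because their inner products are $(h(s_i)-h(s_l))/(s_i-s_l)=0$.

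Scale by $n^{-C}$, so that $\|A\|\le1$ and the sites lie in $[-1,1]$. This does not change $H'$. Lemma~\ref{local}(b) applies at every $S_t^*$, with $\eta=n^{-C}$ and $K\le n^C$. Put $e_t=|S_t-S^*_{\min(t,pk)}|$ and suppose that $e_0\le1/(2K^2)$. For $t<pk$,
$$S_{t+1}-S_{t+1}^*=Z(S_t-S_t^*)+\xi_t,\qquad|\xi_t|\le Ke_t^2 .$$
By induction $e_{t+1}\le e_t$. Since $Z^p=0$, we also get $e_{t+p}\le2Ke_t^2$ for $t+p\le pk$. Hence
$$2Ke_{pk}\le(2Ke_0)^{2^k}\le K^{-2^k}.$$
After that, $e_{t+1}\le Ke_t$ as long as $e_t\le1/K$. So $e_t\le1/K\le\eta/2$ for $t\le pk+2^k$. Finally, normalize $b$ and replace $A$ by $-\frac12I+\frac14A$.
\end{proof}

In particular, at tolerance $n^{-C}$, uniformly random shifts in $[-1,1]$ need at least $n^{-Cp}\,2^{(n-p-1)/(2p^2)}$ steps of DDPSE in expectation on these systems.

\section{An upper bound for one shift}

Let $(A,b)$ be any normalized symmetric system of order $n\ge2$, and let $0<\eps\le1$. For real $s$ and $x=(A-sI)^{-1}b$, the stopping test uses the residual
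$$\rho(s)=\frac{\|(A-N(s)I)x\|}{\|x\|},\qquad\rho^2=\frac1{h'}-\Delta^2,\qquad \Delta=N(s)-s=\frac h{h'}.$$
The rational functions $N$ and $\rho^2$ have degree $O(n)$ and no real poles. At an eigenvalue, $\rho=0$ and $N'=0$. At a zero of $h$, $N'=2$. Being a Rayleigh quotient, $N$ takes its values in $[-1,1]$. Put
$$\mathcal E=\{s\in[-1,1]:\rho(s)\ge\eps\}.$$
Let $s_0$ be uniform in $[-1,1]$, let $s_{t+1}=N(s_t)$, and let $\mathcal T$ be the first $t$ with $s_t\notin\mathcal E$. We discard the countably many starts whose orbits meet a zero of $h$.

We shall show that $N$ expands at all but polynomially many steps before $\mathcal T$, and that it contracts strongly at no more than $n-2$ of them.

The zeros $z$ of $h$ interlace the poles, and partial fractions give
$$f(s):=-\frac1{h(s)}=s-a-\sum_z\frac{w_z}{s-z},\qquad w_z=\frac1{h'(z)}>0,$$
where $a=b^TAb$ and $\sum w_z=\|Ab\|^2-a^2\le1$. With $g=f'-1=\sum w_z/(s-z)^2$,
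\begin{equation}\label{ids}
\Delta=-f/f',\qquad N'=ff''/(f')^2,\qquad\rho^2=\Delta^2g .
\end{equation}
On $\mathcal E$ we have $\frac14\le h'\le\eps^{-2}$, and so $|\Delta|\le\min(2,4|h|)$.

Let $U(s)=\sum_jR_j\log|s-\lambda_j|$. For real $x,y\notin\lambda(A)$,
\begin{align}
|h(y)-h(x)|&\le|y-x|\sqrt{h'(x)h'(y)},\label{cs}\\
U(y)-U(x)&\le-h(x)(y-x)+\tfrac12h'(x)(y-x)^2.\label{maj}
\end{align}
The first is the Cauchy--Schwarz inequality. The second follows from $\log|1+v|\le v+v^2/2$, as in the usual descent argument for reweighted least squares (compare \cite{gr}). Taking $y=N(x)$, and allowing $U=-\infty$ at eigenvalues, we get
\begin{equation}\label{drop}
U(x)-U(N(x))\ge\frac{h(x)^2}{2h'(x)}\ge\frac{\eps^2h(x)^2}2\qquad(x\in\mathcal E).
\end{equation}
By Jensen's inequality $U\ge-\frac12\log h'$, so $\log\eps\le U\le\log2$ on $\mathcal E$.

Put $\kappa=\eps^6/800$, and call $s\in\mathcal E$ \emph{flat} if $|N'(s)|<\kappa$.

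\begin{lem}\label{flat}
A flat point $s$ lies between two consecutive zeros of $h$. If $\xi$ minimizes $g$ between these zeros, then $|N'(s)|\ge\eps^4|s-\xi|/10$. At most $n-2$ of the points $s_t$, $t<\mathcal T$, are flat.
\end{lem}

\begin{proof}
Let $J$ be the component of $\R\setminus h^{-1}(0)$ that contains $s$, and let $g_0=\inf_Jg$. If $J$ is unbounded, then $g_0=0$. By Cauchy--Schwarz, $g''\ge6g^2$. So the derivative of $(g')^2-4g^3$ has the sign of $g'$ or is zero, which gives $(g')^2\ge4(g^3-g_0^3)$ on $J$.

By (\ref{ids}), $g(s)\ge\eps^2/\Delta^2\ge\eps^2/4$. Hence, at $s$,
$$|N'|=\frac{|\Delta g'|}{1+g}\ge\frac{\eps^2|\Delta g'|}{5g}.$$
If $g_0\le g(s)/2$, then $|g'|\ge g^{3/2}$ and $|N'|\ge\eps^3/5>\kappa$, which is false. So $J$ is bounded and $g_0>g(s)/2$. It follows that $|g'(s)|\ge6g_0^2|s-\xi|\ge g(s)^2|s-\xi|$, and
$$|N'(s)|\ge\frac{\eps^4|s-\xi|}{5|\Delta|}.$$
Since $|\Delta|\le\min(2,4|h|)$, this proves the stated inequality. It also gives $|s-\xi|\le\eps^2|h(s)|/40$.

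Suppose that $x$ and a later iterate $y$ are both flat and in $J$. Put $\mu=\max(|h(x)|,|h(y)|)>0$. Then $|x-y|\le\eps^2\mu/20$, and (\ref{cs}) gives $|h(x)|\ge19\mu/20$. By (\ref{drop}), $U(x)-U(y)\ge\eps^2\mu^2/4$. But (\ref{maj}), with $x$ and $y$ exchanged, gives $U(x)-U(y)\le\eps^2\mu^2(\frac1{20}+\frac1{800})$. This is a contradiction. There are $n-2$ bounded components $J$, so the last claim follows.
\end{proof}

\begin{lem}\label{expand}
There is an open set $\mathcal R\subset\R$, with $O(n^3)$ components, on which $N'\ge3/2$ and which has the following property. For all but $(n/\eps)^C$ indices $t<\mathcal T$, the points $s_t$ and $s_{t+1}$ lie in the same component of $\mathcal R$.
\end{lem}

\begin{proof}
Put $\beta=4n^2/\eps^2$ and $\Theta=C_0\beta$, where $C_0$ is a large absolute constant. Call a zero $z$ \emph{heavy} if $w_z\ge1/\beta$. Let $\mathcal D$ consist of $1$ and the distances between distinct zeros. For a heavy $z$, let $\mathcal R_z$ be the set of $s$ for which $r=|s-z|$ lies in $(0,1/\Theta)$ and in none of the intervals $[\delta/\Theta,\Theta\delta]$, $\delta\in\mathcal D$. Let $\mathcal R$ be the union of the $\mathcal R_z$.

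If $s\in\mathcal R_z$, then the distance from $z$ to any zero is either less than $r/\Theta$ or more than $\Theta r$. Let $w\ge1/\beta$ be the total weight of the zeros of the first kind, including $z$. Then
$$(s-z)f,\qquad(s-z)^2f',\qquad(s-z)^3f''$$
differ by $O(1/\Theta)$ from $-w$, $w$ and $-2w$, respectively. For large $C_0$, (\ref{ids}) gives $N'(s)\ge\frac32$ and $\frac12\le\Delta/(s-z)\le\frac32$.

Now let $s=s_t$ with $t<\mathcal T$. By (\ref{drop}) and the bounds on $U$, at most $1+32\eps^{-2}\log(2/\eps)$ indices have $|h(s)|>1/4$. For the others $|f(s)|\ge4\ge2|s-a|$. So some zero $z$ has $w_z/r\ge|f(s)|/(2n)$, where $r=|s-z|\le2$. This implies
$$r\le2n|h(s)|,\qquad\eps^2\le\frac1{h'(s)}=\frac{f(s)^2}{f'(s)}\le\frac{(2nw_z/r)^2}{w_z/r^2}=4n^2w_z .$$
Thus $z$ is heavy. If $r$ lies in none of the intervals $[\delta/(3\Theta),\Theta\delta]$, then the segment from $s$ to $z+3(s-z)$ lies in $\mathcal R_z$ and contains $N(s)$, as required.

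It remains to count, for each of at most $n^3$ pairs $(z,\delta)$, the indices with $\delta/(3\Theta)\le r\le\Theta\delta$. We have $h'\le\beta$ at both $s$ and $z$. So (\ref{cs}) gives $|h(s)|\le\beta r$, and (\ref{maj}) gives
$$|U(s)-U(z)|\le2\beta r^2\le2\beta\Theta^2\delta^2 .$$
By (\ref{drop}), each such step lowers $U$ by at least $r^2/(2\beta)\ge\delta^2/(18\beta\Theta^2)$. Hence there are at most $1+72\beta^2\Theta^4$ such indices.
\end{proof}

\begin{prop}[The base $2$ is optimal for one shift]\label{upper}
There is an absolute constant $C$ such that, for every normalized symmetric system of order $n\ge2$ and every $0<\eps\le1$, DPA started uniformly in $[-1,1]$ satisfies
$$\mathbb E\,\mathcal T\le2^n(n/\eps)^C .$$
\end{prop}

\begin{proof}
Partition $[-1,1]$, up to finitely many points, into $O(n^3)$ open intervals as follows. Take the components of $\mathcal R\cap(-1,1)$, and cut the remainder at the points where $\rho=\eps$ or $N'\in\{0,\pm\kappa\}$. Discard the countably many starts whose orbits meet an omitted point. Let $I$ be one of the intervals that meets $\mathcal E$, and let $Y\subset[-1,1]$ be measurable. Then $N$ is monotone on $I$, and
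$$\meas(I\cap N^{-1}Y)\le
\begin{cases}
\frac23\meas Y&\text{if }I\subset\mathcal R,\\
\kappa^{-1}\sqrt{\meas Y}&\text{if $I$ consists of flat points},\\
\kappa^{-1}\meas Y&\text{otherwise}.
\end{cases}$$
The middle case follows from Lemma~\ref{flat}, because the integral of $|s-\xi|$ over a set of measure $\mu$ is at least $\mu^2/4$.

Let $B_0$ be the bound of Lemma~\ref{expand}, rounded up, and let $t\ge\max(B_0,3)$. A start with $\mathcal T\ge t$ determines the intervals $I_0,\dots,I_{t-1}$ that contain $s_0,\dots,s_{t-1}$. This sequence changes at most $B_0$ times, so at most $(Cn^3t)^{B_0+1}$ sequences occur. Each of them has at most $B_0$ terms outside $\mathcal R$ and, by Lemma~\ref{flat}, at most $n-2$ flat terms.

Fix such a sequence. Put $Y_t=[-1,1]$, $Y_j=I_j\cap N^{-1}Y_{j+1}$ and $v_j=\log(2/\meas Y_j)$. Then $v_t=0$. In the three cases above, $v_j$ is at least
$$v_{j+1}+\log\tfrac32,\qquad\tfrac12v_{j+1}-\log\tfrac1\kappa,\qquad v_{j+1}-\log\tfrac1\kappa,$$
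respectively. Each gain of $\log\frac32$ is halved at most $n-2$ times, and $4\log\frac32>1$. Therefore
$$v_0\ge2^{-n}(t-B_0)-B_0\log\tfrac1\kappa .$$
Summing $e^{-v_0}$ over the sequences, we find $B_1\le(n/\eps)^C$ such that
$$\Pr(\mathcal T\ge t)\le\exp(B_1\log t-2^{-n}t).$$
For a large enough constant $C_1$ and all $t\ge t_0=2^n(n/\eps)^{C_1}$, the right side is at most $\exp(-2^{-n-1}t)$. Summing over $t$ gives $\mathbb E\,\mathcal T\le t_0+2^{n+1}$.
\end{proof}

\subsection{Conclusions}

For fixed $p$, the local theorems of \cite{b16} cannot be supplemented by a polynomial bound on the number of steps. This remains true for stable symmetric systems with inverse polynomial gaps and residues, and after averaging over the initial shifts. For $p=1$ the growth rate is determined. If $\eps=n^{-C}$, with $C$ a large enough constant, Propositions \ref{dpse} and \ref{upper} give
$$2^{\,n-O(\log^2n)}\ \le\ \sup\,\mathbb E\,\mathcal T\ \le\ 2^{\,n+O(\log n)},$$
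where the supremum is over the normalized symmetric systems of order $n$.

The lower bounds are worst-case statements in exact arithmetic. The chains are tuned exactly, and we do not claim that the exponential delay survives rounding or occurs in typical power systems. For $p\ge2$ we have no matching upper bound, and our slow starts for DDPSE fill only a small polydisc.

\end{document}
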